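# Sharp Bandwidth and Moment Conditions for the Bootstrap of Nearest Neighbor Regression Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $X$ has a continuous distribution function and $\mathbb EY^2<\infty$. We study Efron's bootstrap for the smoothed nearest neighbor estimate of $\mathbb E(Y\mid X=x)$, at almost every point where the conditional variance is positive. The kernel is piecewise smooth with compact support, and the number of neighbors satisfies $k_n\to\infty$, $k_n/n\to0$. For continuous kernels the bootstrap is then consistent in probability, and almost surely so if $k_n$ grows like a power of $n$. For a general scale of lower bounds on $k_n$, we find growth and moment conditions which are sufficient for almost sure consistency along all sequences above the bound, and which are necessary already when $X$ and $Y$ are independent. For bounded $Y$ and nondecreasing $k_n$ the threshold is $k_n/\ln\ln n\to\infty$. If the kernel has a jump away from zero, the same results hold where the regression function is continuous and the conditional moments are locally bounded, but the threshold becomes $k_n/(\ln\ln n)^2\to\infty$. The results extend to the ordinary nearest neighbor estimate in $\mathbb R^d$ when $X$ has a density.

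*Key words and phrases:* nearest neighbor estimates, bootstrap, almost sure convergence, necessary and sufficient conditions.

## 1. INTRODUCTION AND MAIN RESULTS

Consider i.i.d. copies $(X_i,Y_i)$, $i\ge1$, of a pair $(X,Y)$ of real random variables. Write $\mu$ for the law of $X$, $F$ for its distribution function (d.f.) and $F^{-1}$ for its quantile function. We assume throughout that $F$ is continuous and $\mathbb EY^2<\infty$, and put $m(x):=\mathbb E(Y\mid X=x)$ and $\sigma^2(x):=\operatorname{Var}(Y\mid X=x)$. With $F_n$ the empirical d.f. of $X_1,\dots,X_n$, the estimate of Yang [18] is

$$m_n(x_0):=(na_n)^{-1}\sum_{i=1}^nY_iK\big[a_n^{-1}(F_n(x_0)-F_n(X_i))\big].\tag{1.1}$$

The bandwidths always satisfy $a_n\to0$ and $k_n:=na_n\to\infty$. The natural centering is

$$\bar m_n(x_0):=a_n^{-1}\,\mathbb E\,YK\big[a_n^{-1}(F(x_0)-F(X))\big].$$

Let $m_n^*(x_0)$ be (1.1), ranks included, computed from $n$ pairs drawn with replacement from the data, and let $\mathbb P^*$ refer to this resampling. The error of the bootstrap is

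$$\Delta_n(x_0):=\sup_z\Big|\mathbb P^*\big[k_n^{1/2}(m_n^*(x_0)-m_n(x_0))\le z\big]-\mathbb P\big[k_n^{1/2}(m_n(x_0)-\bar m_n(x_0))\le z\big]\Big|.\tag{1.2}$$

Stute [16] proved asymptotic normality of (1.1) when $na_n^3\to\infty$. Dikta [5] proved that $\Delta_n(x_0)\to0$ a.s. for $\mu$ a.e. $x_0$. He assumed $\mathbb EY^4<\infty$, continuity of $m\circ F^{-1}$, a twice continuously differentiable kernel, and bandwidth conditions which force $k_n/n^{3/4}\to\infty$. His proof, like ours, uses continuity of the limit law, that is, $\sigma^2(x_0)>0$.

Later bootstrap results for nearest neighbor methods include Demirkaya et al. [3], for bagged estimates in a smooth model with independent errors, and Lin and Han [14], who prove consistency in probability for matching estimators. Portier [15] gives a functional central limit theorem for nearest neighbor averages when $k_n/\ln n\to\infty$, and leaves the bootstrap for further research. For strong consistency of the estimates themselves, the role of $\ln\ln n$ and of moments is known from Devroye [4], Kozek et al. [13], Walk [17], and Dony and Einmahl [6]. For the sample mean, necessary conditions for the bootstrap were found by Giné and Zinn [10]. We know of no corresponding result for nearest neighbor regression.

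In this article we determine how few neighbors, and how few moments, the almost sure bootstrap can tolerate. The answer depends on whether the kernel has a jump. We assume:

> $K$ vanishes outside $[-1,1]$ and $\int K^2>0$. It is the sum of an absolutely continuous function with square integrable derivative and a step function with finitely many steps. Either $K$ is continuous, and we put $\nu:=1$, or $K(t-)\ne K(t+)$ for some $t\ne0$, and we put $\nu:=2$. (1.3)

Any compact support can be reduced to $[-1,1]$ by rescaling. The Epanechnikov and triangular kernels have $\nu=1$, and the uniform kernel has $\nu=2$.

Lower bounds on $k_n$ are described by a function $g:[0,\infty)\to[1,\infty)$ such that

$$g\text{ is nondecreasing},\qquad t^{-1/\nu}\ln g(t)\text{ is nonincreasing},\qquad g(t)\ge2\ln t\ \text{ for large }t.\tag{1.4}$$

A bandwidth sequence is *$g$-admissible* if $g(k_n)\ge\ln n$ for all large $n$. It may be arbitrarily irregular.

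For $\nu=1$ put $D_g:=\{x_0:\sigma^2(x_0)>0\}$. For $\nu=2$ we further require of $x_0\in D_g$ that $m\circ F^{-1}$ be continuous at $F(x_0)$ and that, for each $c>0$, the function $u\mapsto\mathbb E(Y^2g(cY^2)\mid F(X)=u)$ be bounded near $F(x_0)$. The set obtained with $g\equiv1$ is denoted by $D_1$.

**THEOREM 1.** *Assume (1.3) and (1.4), and consider the conditions*

$$t^{-1/\nu}\ln g(t)\to0\qquad\text{as }t\to\infty,\tag{1.5}$$

$$\mathbb E\,Y^2g(cY^2)<\infty\qquad\text{for all }c>0.\tag{1.6}$$

(i) *If both hold, then for every $g$-admissible bandwidth sequence, with probability one, $\Delta_n(x_0)\to0$ for $\mu$ a.e. $x_0\in D_g$.*

(ii) *Let $X$ and $Y$ be independent and $\operatorname{Var}Y>0$. If one of the conditions fails, there is a $g$-admissible bandwidth sequence such that $\limsup_n\Delta_n(x_0)>0$ a.s. for every $x_0$ with $0<F(x_0)<1$.*

For example, take $\nu=1$ and $g(t)=C\ln(e+t)$ with $C\ge e^2$. The single condition $\mathbb EY^2\ln(e+Y^2)<\infty$ then covers all sequences with $k_n\ge n^{1/C}$, with no continuity of $m$. This contains the theorem in [5]. For regular sequences the logarithm can be dropped.

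**THEOREM 2.** *Assume (1.3). For $\mu$ a.e. $x_0\in D_1$ we have $\Delta_n(x_0)\to0$ in probability. If $(k_n)$ is regularly varying with positive index, the convergence is almost sure.*

The first corollary gives exact conditions for individual sequences. In it, $b$ and $\beta$ are positive constants.

**COROLLARY 1.** *Assume (1.3), and consider the following cases.*

| | Case | Condition |
|---|---|---|
| (a) | $Y$ bounded, $k_n$ nondecreasing | $k_n/(\ln\ln n)^\nu\to\infty$ |
| (b) | $k_n\sim b(\ln n)^\beta$ | $\mathbb E\lvert Y\rvert^{2+2/\beta}<\infty$ |
| (c) | $k_n\sim b(\ln\ln n)^\beta$ | $\beta>\nu$ and $\mathbb E\exp(c\lvert Y\rvert^{2/\beta})<\infty$ for all $c>0$ |

*In each case the condition implies $\Delta_n(x_0)\to0$ a.s. for $\mu$ a.e. $x_0\in D_1$. If $\nu=2$, we restrict this to points where the conditional versions of the stated moments, given $F(X)=u$, are bounded near $F(x_0)$. If $X$ and $Y$ are independent and $\operatorname{Var}Y>0$, the condition is also necessary.*

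Let $f_n(x_0)$ and $f_n^*(x_0)$ be $m_n(x_0)$ and $m_n^*(x_0)$ with all responses replaced by 1. The normalized estimates are $m_{n0}:=m_n/f_n$ and $m_{n0}^*:=m_n^*/f_n^*$, defined arbitrarily if a denominator vanishes.

**COROLLARY 2.** *Let $\int K=1$. At points where $k_n^{1/2}(\bar m_n(x_0)-m(x_0))\to0$, Theorems 1(i) and 2 remain true with $m_{n0}^*,m_{n0},m$ in place of $m_n^*,m_n,\bar m_n$ in (1.2).*

*Remark.* Resampling shifts the ranks by about $k_n^{1/2}$. At a jump of $K$, a block of about $k_n^{1/2}$ responses therefore changes its weight, and the law of large numbers must hold on this short block. This effect, of Erdős–Rényi type [8], explains the exponent $\nu=2$. The converse statements show that no weaker conditions on the bandwidths and on the law of $Y$ will do. They do not characterize validity for each dependent pair $(X,Y)$ separately.

Section 3 extends Theorems 1 and 2 and Corollary 1 to $\mathbb R^d$.

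## 2. LEMMAS AND PROOFS

In place of the Taylor expansion in [5], we reduce the bootstrap to a statement about deterministic arrays. Several devices are borrowed. Poisson approximation of bootstrap weights is classical. Dyadic blocking in both sample size and bandwidth is as in [6, 7], and truncation combined with integration over $x_0$ is in the spirit of [13, 17]. That one large observation puts a Poisson component into the bootstrap law is known from the sample mean [1, 10].

Fix $x_0$ with $0<F(x_0)<1$, and write $a=a_n$, $k=k_n$, $m_0=m(x_0)$ and $\sigma_0^2=\sigma^2(x_0)\int K^2$. The letter $C$ denotes varying constants. Put $V:=F(X)-F(x_0)$ and define $V_i$ accordingly. Then $V$ is uniform on an interval of length one. Lebesgue's differentiation theorem, applied to $\varphi\circ F^{-1}$, gives for each $\mu$-integrable $\varphi$ and $\mu$ a.e. $x_0$

$$h^{-1}\mathbb E\big[|\varphi(X)-\varphi(x_0)|;\,|V|\le h\big]\to0\qquad(h\to0).\tag{2.1}$$

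We use this for countably many $\varphi$ only. In particular, for $\mu$ a.e. $x_0$,

$$\lim_{M\to\infty}\limsup_{h\to0}h^{-1}\mathbb E\big[Y^2;\,Y^2>M,\ |V|\le h\big]=0.\tag{2.2}$$

By Fubini's theorem, for $f\ge0$,

$$\int\mathbb E\big[f(Y);\,|V|\le h\big]\,\mu(dx_0)\le2h\,\mathbb Ef(Y).\tag{2.3}$$

Set $L(t):=K(-t)$. By (1.3), $L=L_0+\sum_rc_r1_{B_r}$, where $L_0$ is absolutely continuous, $\|L_0'\|_2<\infty$, and $B_r$ is $(-\infty,t_r)$ or $(-\infty,t_r]$ with $|t_r|\le1$. The sum is finite, and it is empty if $\nu=1$. Let $\mathrm{TV}(L)$ be the total variation of $L$.

Put $j_n(v):=\#\{i\le n:V_i\le v\}-\#\{i\le n:V_i\le0\}$. We call $j_n(V_i)$ the *rank* of observation $i$, and write $Y_{[j]}$ for the response of rank $j$. Then $m_n(x_0)=k^{-1}\sum_jY_{[j]}L(j/k)$ a.s. Let $J:=\{j\in\mathbb Z:|j|\le2k\}$. Almost surely, every $j\in J$ occurs as a rank once $n$ is large.

Let $(W_j)_{j\in\mathbb Z}$ be i.i.d. Poisson variables with mean 1, and define $S_j$ by $S_0=0$ and $S_j-S_{j-1}=W_j$. For a deterministic array $y=(y_j)_{j\in J}$ put

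$$T(y):=k^{-1/2}\sum_{j\in J}y_j\{W_jL(S_j/k)-L(j/k)\},\qquad T_0(y):=k^{-1/2}\sum_{j\in J}y_j(W_j-1)L(j/k).$$

Both are linear in $y$.

**LEMMA 1.** *Suppose that $k\ge1$ and every $j\in J$ occurs as a rank. Then the total variation distance between the bootstrap law of $k^{1/2}(m_n^*(x_0)-m_n(x_0))$ and the law of $T(y)$, taken at $y=(Y_{[j]})_{j\in J}$, is at most $C(a+k^{-1})$ with an absolute constant $C$.*

*Proof.* Let $W_j^*$ be the number of times the observation of rank $j$ is drawn, and form $S_j^*$ from these counts as above. Then $m_n^*(x_0)=k^{-1}\sum_jY_{[j]}W_j^*L(S_j^*/k)$.

The sum $\sum_{j\in J}W_j^*$ is binomial with parameters $n$ and $|J|/n$. By [2], its total variation distance from the Poisson law with mean $|J|$ is at most $|J|/n\le5a$. Given their sums, $(W_j^*)_{j\in J}$ and $(W_j)_{j\in J}$ have the same multinomial law. Hence they can be coupled to agree with probability at least $1-5a$.

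By Chebyshev's inequality, $S_{\lfloor2k\rfloor}>k$ and $S_{-\lfloor2k\rfloor}<-k$ with probability $1-O(k^{-1})$. When all these events occur, ranks outside $J$ get kernel weight zero and the two statistics agree. ∎

The law of $T$ is controlled by three quantities. For an array $\eta$ and $\sigma\ge0$, with $I$ running through the intervals of integers in $J$, let

$$\rho_1:=k^{-1}\max_I\Big|\sum_{j\in I}\eta_j\Big|,\qquad\rho_2:=k^{-1}\max_I\Big|\sum_{j\in I}(\eta_j^2-\sigma^2)\Big|,\qquad\rho_3:=k^{-1/2}\max_{|I|\le\sqrt k}\Big|\sum_{j\in I}\eta_j\Big|.$$

Put $\rho(\eta):=\rho_1+\rho_2+(\nu-1)\rho_3$, and let $\mathbf 1$ be the array of ones.

**LEMMA 2.** *Fix $\sigma\ge0$ and consider a sequence of arrays $\eta$ with $k\to\infty$.*

(i) *$T(\mathbf 1)\to0$ in probability.*

(ii) *If $\rho_1+\rho_2\to0$, then $T_0(\eta)$ has bounded variance and tends to $\mathcal N(0,\sigma^2\int K^2)$ in distribution. Moreover,*

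$$T(\eta)=T_0(\eta)+\sum_rc_rR_r(\eta)+o_P(1),\qquad R_r(\eta):=k^{-1/2}\sum_{j\in J}\eta_j\{1_{B_r}(S_j/k)-1_{B_r}(j/k)\}.$$

(iii) *If $\rho(\eta)\to0$, then $T(\eta)=T_0(\eta)+o_P(1)$.*

*Proof.* For $A\ge1$ let $\Omega_A:=\{\max_{j\in J}|S_j-j|\le A\sqrt k\}$. Kolmogorov's inequality gives $\mathbb P(\Omega_A^c)\le4A^{-2}$, so it is enough to bound remainders on $\Omega_A$ for fixed $A$.

(i) The difference between $W_jL(S_j/k)$ and $\int_{S_{j-1}}^{S_j}L(s/k)\,ds$ is at most $W_j$ times the variation of $L$ on $[S_{j-1}/k,S_j/k]$. On $\Omega_A$ these intervals cover $[-1,1]$ for large $k$. Similarly,

$$\Big|\sum_jL(j/k)-k\int L\Big|\le\mathrm{TV}(L).\tag{2.4}$$

Thus $|T(\mathbf 1)|\le k^{-1/2}(1+\max_{j\in J}W_j)\,\mathrm{TV}(L)$ on $\Omega_A$, and this bound is $o_P(1)$.

(ii) The coefficients $w_j:=k^{-1/2}\eta_jL(j/k)$ satisfy $\max_jw_j^2\le C(\rho_2+k^{-1})\to0$. Since $L^2$ has bounded variation, summation by parts gives $\sum_jw_j^2\to\sigma^2\int K^2$. Lindeberg's theorem yields the assertion on $T_0(\eta)$.

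Put $\xi_j:=\eta_jW_j$ and $Q(\phi):=k^{-1/2}\sum_{j\in J}\xi_j\{\phi(S_j/k)-\phi(j/k)\}$, so that $T(\eta)-T_0(\eta)=Q(L)$. The inequalities of Markov and Kolmogorov give

$$k^{-1}\sum_j\xi_j^2=O_P(1),\qquad k^{-1}\max_I\Big|\sum_{j\in I}\xi_j\Big|\le\rho_1+O_P(k^{-1/2})=o_P(1).\tag{2.5}$$

We first show that $Q(L_0)=o_P(1)$. For absolutely continuous $\phi$ we have, on $\Omega_A$,

$$\sum_j\{\phi(S_j/k)-\phi(j/k)\}^2\le\frac{2A}{\sqrt k}\sum_j\int_{|t-j/k|\le A/\sqrt k}\phi'(t)^2\,dt\le6A^2\|\phi'\|_2^2,$$

because each $t$ lies in at most $2A\sqrt k+1$ of the intervals. Hence $|Q(\phi)|\le3A\|\phi'\|_2(k^{-1}\sum_j\xi_j^2)^{1/2}$ on $\Omega_A$. By (2.5) and approximation of $L_0'$ in mean square, it suffices to treat $\phi$ with $\phi'$ smooth and compactly supported. For such $\phi$, Taylor's formula gives

$$Q(\phi)=k^{-1}\sum_j\xi_j\zeta_j+O_P(k^{-1/2}),\qquad\zeta_j:=\phi'(j/k)(S_j-j)/\sqrt k.$$

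Let $\varepsilon>0$ and divide $J$ into $N$ intervals of nearly equal length. By the tightness in Donsker's theorem, we can fix $N$ so that, for large $k$ and with probability at least $1-\varepsilon$, the oscillation of $\zeta$ on each interval is at most $\varepsilon$. On this event,

$$\Big|k^{-1}\sum_j\xi_j\zeta_j\Big|\le N\max_j|\zeta_j|\cdot k^{-1}\max_I\Big|\sum_{j\in I}\xi_j\Big|+\varepsilon k^{-1}\sum_j|\xi_j|.$$

Since $\max_j|\zeta_j|=O_P(1)$, (2.5) shows that $Q(\phi)=o_P(1)$.

Next consider $Q(1_{B_r})$. As $S_j$ is nondecreasing in $j$, the array $1_{B_r}(S_j/k)-1_{B_r}(j/k)$ is, up to sign, the indicator of a random interval. On $\Omega_A$ this interval lies in $J_r:=\{j:|j-t_rk|\le A\sqrt k\}$, so that

$$|Q(1_{B_r})-R_r(\eta)|\le k^{-1/2}\max_{I\subset J_r}\Big|\sum_{j\in I}\eta_j(W_j-1)\Big|.$$

This is $o_P(1)$ by Kolmogorov's inequality, since $k^{-1}\sum_{j\in J_r}\eta_j^2\le\rho_2+\sigma^2|J_r|/k\to0$.

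(iii) Only $\nu=2$ needs an argument. By the description just given, $|R_r(\eta)|\le CA\rho_3$ on $\Omega_A$. ∎

The next lemma extends the central limit theorem of [16] to our bandwidths and kernels.

**LEMMA 3.** *For $\mu$ a.e. $x_0\in D_1$, the variable $k^{1/2}(m_n(x_0)-\bar m_n(x_0))$ tends to $\mathcal N(0,\sigma_0^2)$ in distribution. If $X$ and $Y$ are independent, this holds whenever $0<F(x_0)<1$.*

*Proof.* Put $Z_i:=(Y_i-m_0)L(V_i/a)$ and $\psi_i:=L(j_n(V_i)/k)-L(V_i/a)$. By (2.4), the variable in question equals

$$k^{-1/2}\sum_{i=1}^n(Z_i-\mathbb EZ_i)+k^{-1/2}\sum_{i=1}^n(Y_i-m(X_i))\psi_i+k^{-1/2}\sum_{i=1}^n(m(X_i)-m_0)\psi_i+o_P(1).$$

Call the three terms $I_1,I_2,I_3$. The variance of $I_1$ tends to $\sigma_0^2$ by (2.1), and (2.2) gives Lindeberg's condition.

By Doob's inequality for the uniform empirical process, the event

$$\Omega_A':=\{|j_n(v)-nv|\le A\sqrt k\ \text{ for all }|v|\le2a\}$$

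has probability at least $1-CA^{-2}$ for large $n$. On it, for large $n$,

$$|\psi_i|\le\omega(V_i/a),\qquad\omega(t):=\sup_{|s-t|\le A/\sqrt k}|L(s)-L(t)|.$$

Both sides vanish if $|V_i|>2a$. The function $\omega$ is uniformly bounded, and $\|\omega\|_1\le2Ak^{-1/2}\mathrm{TV}(L)$. Conditioning on the $X_i$ and using (2.1), we obtain

$$\mathbb E[I_2^2;\Omega_A']\le a^{-1}\mathbb E\,\sigma^2(X)\omega^2(V/a)=\sigma^2(x_0)\|\omega\|_2^2+o(1)\to0.$$

Furthermore,

$$\mathbb E[|I_3|;\Omega_A']\le k^{1/2}a^{-1}\mathbb E\,|m(X)-m_0|\,\omega(V/a).$$

For $\nu=2$ this tends to zero by the bound on $\|\omega\|_1$ and the continuity of $m\circ F^{-1}$. For $\nu=1$, Young's inequality gives $\|\omega\|_2\le2Ak^{-1/2}\|L'\|_2$. The last display is then at most

$$2A\|L'\|_2\big(a^{-1}\mathbb E[(m(X)-m_0)^2;|V|\le2a]\big)^{1/2},$$

which tends to zero by (2.1) for $m$ and $m^2$. Under independence all the conditional moments are constant, so there is no exceptional set. ∎

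Let $\Psi_k(y)$ be the sup distance between the d.f. of $T(y)$ and that of $\mathcal N(0,\sigma_0^2)$. Suppose that $\sigma_0>0$ and Lemma 3 applies at $x_0$. Then Lemma 1 provides constants $\varepsilon_n\to0$ such that

$$\big|\Delta_n(x_0)-\Psi_k\big((Y_{[j]})_{j\in J}\big)\big|\le\varepsilon_n\tag{2.6}$$

whenever every $j\in J$ occurs as a rank.

In the following two lemmas we take $\eta_j=Y_{[j]}-m_0$ and $\sigma=\sigma(x_0)$. There are three situations:

- **(P)** No further assumption is made, and $g\equiv1$.
- **(R)** $(k_n)$ is regularly varying with positive index, and $g\equiv1$.
- **(G)** The assumptions of Theorem 1(i) hold.

In (P), convergence is in probability, and "eventually" means with probability tending to one. In (R) and (G), convergence is almost sure, and "eventually" means a.s. for all large $n$. We write $\lambda:=\ln g$.

After discarding finitely many $n$, let $\Lambda$ be the set of pairs $(l,p)$ of positive integers such that some $n\in(2^{l-1},2^l]$ has $k_n\in(2^{p-1},2^p]$. For such $n$, the number $h_{lp}:=6\cdot2^{p-l}$ lies between $3a_n$ and $12a_n$. Thus $p\to\infty$ and $h_{lp}\to0$ as $l\to\infty$ within $\Lambda$. Put $N_p:=\#\{l:(l,p)\in\Lambda\}$.

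In (R) and (G) we have

$$k_n/\ln\ln n\to\infty,\qquad N_p\le Cg(2^p).\tag{2.7}$$

In (G) this follows from (1.5) and $(l-1)\ln2<\ln n\le g(k_n)\le g(2^p)$. In (R), with index $\gamma$, it follows from Potter's bound $k_{n'}/k_n\ge\frac12(n'/n)^{\gamma/2}$ for $n'\ge n\ge n_0$.

In these two situations we also have, for $\mu$ a.e. $x_0$ and all $\delta>0$,

$$\sum_{(l,p)\in\Lambda}2^l\,\mathbb P\big(|V|\le h_{lp},\ Y^2>\delta2^p\big)<\infty.\tag{2.8}$$

Indeed, by (2.3) and (2.7) the $\mu$-integral of this series is at most

$$C\sum_p2^pg(2^p)\,\mathbb P(Y^2>\delta2^p)\le C\delta^{-1}\mathbb E\,Y^2g(Y^2/\delta)<\infty.$$

**LEMMA 4.** *In each of (P), (R), (G), for $\mu$ a.e. $x_0$, we have $\rho_1+\rho_2\to0$, and eventually all observations with rank in $J$ satisfy $|V_i|\le3a$.*

*Proof.* For $f(y)=1,\ y^+,\ y^-,\ y^2$ and $0<t\le3$ we shall prove that

$$k^{-1}\sum_{i=1}^nf(Y_i)1_{\{0<V_i\le ta\}}\to t\,\mathbb E(f(Y)\mid X=x_0).\tag{2.9}$$

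The argument to the left of zero is the same.

This suffices. Let $0<t\le2$ and let $\varepsilon>0$ be small. By the case $f=1$, the observations of rank $1,\dots,\lfloor tk\rfloor$ eventually include all those with $0<V_i\le(t-\varepsilon)a$ and none with $V_i>(t+\varepsilon)a$. Hence $k^{-1}\sum_{1\le j\le tk}f(Y_{[j]})$ has the limit in (2.9), and by monotonicity the convergence is uniform in $t\in[0,2]$. Taking linear combinations gives $\rho_1+\rho_2\to0$.

In (P), (2.9) follows from Chebyshev's inequality and (2.1) for $f(y)1_{\{y^2\le M\}}$, and from Markov's inequality and (2.2) for the remainder. We turn to (R) and (G).

*Step 1: bounded $f\ge0$.* Put $\Sigma(n,h):=\sum_{i\le n}f(Y_i)1_{\{0<V_i\le h\}}$. Bernstein's inequality gives

$$\mathbb P\big(|\Sigma(n,h)-\mathbb E\Sigma(n,h)|>\varepsilon nh\big)\le2e^{-cnh},\qquad c=c(\varepsilon,f)>0.$$

Fix $\vartheta>1$, and consider the grid points $(n,h)=(\lceil\vartheta^l\rceil,\vartheta^{-q})$ with integers $l\ge2$, $q\ge0$ and $cnh\ge2\ln l$. For fixed $l$ the bounds add up to $O(l^{-2})$, so only finitely many of these deviations occur a.s.

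By (2.7), the grid points next to $(n,ta_n)$ are of this kind for large $n$. Since $\Sigma$ is nondecreasing in both arguments, (2.1) yields (2.9) for bounded $f$ on letting $\varepsilon\downarrow0$ and $\vartheta\downarrow1$.

*Step 2: large responses.* It remains to show that for each $\varepsilon\in\{1,\frac12,\frac13,\dots\}$ and all large $M$,

$$\limsup_nk^{-1}\sum_{i=1}^nY_i^21_{\{Y_i^2>M,\ |V_i|\le3a\}}\le2\varepsilon\qquad\text{a.s.}\tag{2.10}$$

Let $\delta:=\varepsilon/4$. For $(l,p)\in\Lambda$ put $\kappa:=2^p$ and

$$\Sigma_{lp}:=\sum_{i\le2^l}Y_i^21_{\{M<Y_i^2\le\delta\kappa,\ |V_i|\le h_{lp}\}}.$$

By (2.8) and the Borel–Cantelli lemma, (2.10) follows once $\sum_\Lambda\mathbb P(\Sigma_{lp}>\varepsilon\kappa)<\infty$. Since $2^lh_{lp}=6\kappa$, (2.1) shows that for every sufficiently large integer $M$ and all large $l$,

$$2^l\,\mathbb E\big[Y^2g(Y^2/\delta);\,Y^2>M,\ |V|\le h_{lp}\big]\le\varepsilon\kappa/4.\tag{2.11}$$

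In (R), (2.11) and Chebyshev's inequality give

$$\mathbb P(\Sigma_{lp}>\varepsilon\kappa)\le C\kappa^{-2}2^l\,\mathbb E\big[Y^4;\,Y^2\le\kappa,\ |V|\le h_{lp}\big].$$

By (2.3) and (2.7), the sum of the right sides has $\mu$-integral at most $C\sum_p2^{-p}\mathbb E[Y^4;Y^2\le2^p]\le C\,\mathbb EY^2$. It is therefore finite for $\mu$ a.e. $x_0$.

In (G), put $s:=\lambda(\kappa)/(\delta\kappa)$. By (1.4), $\lambda(t)/t$ is nonincreasing, so $sz\le\lambda(z/\delta)$ for $0<z\le\delta\kappa$. Hence $e^{sz}-1\le sz\,g(z/\delta)$ in this range, and (2.11) gives $\mathbb Ee^{s\Sigma_{lp}}\le e^{s\varepsilon\kappa/4}$. Consequently

$$\mathbb P(\Sigma_{lp}>\varepsilon\kappa)\le e^{-3s\varepsilon\kappa/4}=g(\kappa)^{-3}.$$

These bounds add up to at most $C\sum_pg(2^p)^{-2}$, which is finite by (1.4). ∎

**LEMMA 5.** *Let $\nu=2$. In each of (P), (R), (G), we have $\rho_3\to0$ for $\mu$ a.e. $x_0\in D_g$.*

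*Proof.* Fix $\varepsilon>0$, and set $\theta:=10/\varepsilon$ and $\delta:=1/(4\theta)$. For $(l,p)\in\Lambda$ with $l$ large, put

$$\kappa:=2^p,\qquad\Gamma:=\max\{\lambda(\kappa),\ln\kappa\},\qquad s:=\theta\Gamma/\sqrt\kappa,\qquad Y_i':=Y_i1_{\{|Y_i|\le\delta\sqrt\kappa\}}.$$

Call $i$ *local* if $i\le2^l$ and $|V_i|\le h_{lp}$. Eventually $Y_i'=Y_i$ for all local $i$. This follows from (2.8) in (R) and (G), and from (2.2) in (P). By the definition of $D_g$, uniformly over local $i$,

$$|\mathbb E(Y_i'\mid X_i)-m_0|\le|m(X_i)-m_0|+C\kappa^{-1/2}\to0.\tag{2.12}$$

Let $Z_i:=Y_i'-\mathbb E(Y_i'\mid X_i)$. From $e^x-1-x\le x^2e^{|x|}$ we get

$$\ln\mathbb E(e^{\pm sZ_i}\mid X_i)\le s^2\,\mathbb E\big(Y_i'^2e^{s|Y_i'|}\mid X_i\big).$$

If $\Gamma=\ln\kappa$, then $e^{s|Y_i'|}\le\kappa^{1/4}$, and for local $i$ the right side is at most $C\kappa^{-3/4}\ln^2\kappa$. Otherwise we are in (G) and $\Gamma=\lambda(\kappa)$. As $\lambda(t)/\sqrt t$ is nonincreasing, $s|Y_i'|\le\lambda(Y_i^2/\delta^2)$, and the right side is at most $C\lambda(\kappa)^2/\kappa$.

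In both cases the bound is $o(\Gamma/\sqrt\kappa)$; in the second this uses (1.5). So for any set $I$ of at most $\sqrt\kappa$ local indices, chosen as a function of the $X_i$,

$$\mathbb P\Big(\Big|\sum_{i\in I}Z_i\Big|>\varepsilon\sqrt\kappa\ \Big|\ X_1,X_2,\dots\Big)\le2e^{-10\Gamma+o(\Gamma)}\le2(\kappa g(\kappa))^{-4}.$$

Apply this to all sets $\{i\le n:v\le V_i\le v'\}$ of size at most $\sqrt\kappa$, where $n\le2^l$ and $|v|,|v'|\le h_{lp}$. If there are $N$ local indices, at most $N^3$ distinct nonempty sets have this form. Since $N$ is binomial with mean at most $12\kappa$, we have $\mathbb EN^3\le C\kappa^3$. Thus the probability that one of these sums exceeds $\varepsilon\sqrt\kappa$ in absolute value is at most $C\kappa^{-1}g(\kappa)^{-4}$.

This bound tends to zero, and in (R) and (G) it is summable over $\Lambda$ by (2.7). By Lemma 4, every interval of ranks entering $\rho_3$ eventually corresponds to one of the sets above. With (2.12) and $\kappa\le2k$ we conclude that eventually $\rho_3\le2\varepsilon$. ∎

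The last two lemmas give the converse results. In both, $X$ and $Y$ are independent, $Y$ has law $G$ with mean $m_0$ and variance $\sigma^2>0$, and $x_0$ is any point with $0<F(x_0)<1$. Given the $X_i$, the $Y_{[j]}$ are then i.i.d. with law $G$. We use two facts.

First, if $\eta$ has i.i.d. entries from a fixed centered law with variance $\sigma^2$, then $\rho(\eta)\to0$ in probability. This follows from the law of large numbers and, for $\rho_3$, from Donsker's theorem.

Second, consider a family of arrays $y$, each built from an array $\eta$. Suppose that $\Psi_k(y)\to0$ is impossible along any sequence with $k\to\infty$ and $\rho(\eta)\to0$. Then there is $c_0>0$ such that

$$\Psi_k(y)\ge c_0\qquad\text{whenever }k\ge1/c_0\text{ and }\rho(\eta)\le c_0.\tag{2.13}$$

**LEMMA 6.** *Suppose that $k_n=O((\ln\ln n)^\nu)$, or that $k_n$ is nondecreasing and $\liminf_nk_n/(\ln\ln n)^\nu<\infty$. Then $\limsup_n\Delta_n(x_0)>0$ a.s.*

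*Proof.* We first show that for each $\alpha>0$ there is $c_0>0$ such that, for large $k$, the product measure $G^J$ satisfies

$$G^J\{y:\Psi_k(y)\ge c_0\}\ge\tfrac12\exp(-5\alpha k^{1/\nu}).\tag{2.14}$$

Choose a half-line $B$ with $0<G(B)<1$, and consider the mixtures $\pi G(\cdot\mid B)+(1-\pi)G(\cdot\mid B^c)$. The two components have different means. So the mean and variance of the mixture are polynomials in $\pi$ of degree exactly one and two. Taking $\pi$ near $G(B)$, we find a law $G'\le e^\alpha G$ with mean $m_0+\tau$, where $\tau\ne0$, and variance $\sigma'^2\ne\sigma^2$.

Let $\nu=1$, and draw all entries of $y$ independently from $G'$. By Lemma 2(i) and (iii), $\Psi_k(y)$ tends in probability to the distance between $\mathcal N(0,\sigma'^2\int K^2)$ and $\mathcal N(0,\sigma_0^2)$, which is positive. The law of $y$ has density at most $e^{5\alpha k}$ with respect to $G^J$, and (2.14) follows.

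Let $\nu=2$. Choose $t\ne0$ with $L(t-)\ne L(t+)$, and put $I_0:=\{j:tk<j\le tk+\sqrt k\}$. Draw the entries of $y$ independently, from $G'$ on $I_0$ and from $G$ elsewhere. Then

$$y=m_0\mathbf 1+\eta+\tau1_{I_0},$$

where $\eta$ is centered. It can be coupled to differ from a centered i.i.d. array of variance $\sigma^2$ only on $I_0$. This difference changes $\rho_1$ and $\rho_2$ by $O_P(k^{-1/2})$ and, by Kolmogorov's inequality, $\rho_3$ by $O_P(k^{-1/4})$. Hence $\rho(\eta)\to0$ in probability.

Now take deterministic arrays of this form with $\rho(\eta)\to0$. Apply Lemma 2(i) to $\mathbf 1$, (iii) to $\eta$, and (ii) with $\sigma=0$ to $1_{I_0}$. This gives

$$T(y)=T_0(\eta)+\tau\sum_rc_rR_r(1_{I_0})+o_P(1).\tag{2.15}$$

Here $|R_r(1_{I_0})|\le2$. If $t_r\ne t$, then $R_r(1_{I_0})$ vanishes on $\Omega_A$ for large $k$, so its mean tends to zero. If $t_r=t$, the central limit theorem gives, with $\Phi$ the standard normal d.f.,

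$$\mathbb ER_r(1_{I_0})=k^{-1/2}\sum_{j\in I_0}\mathbb P(S_j/k\in B_r)\to\int_0^1\Phi(-u|t|^{-1/2})\,du>0.$$

Also $\sum_{r:t_r=t}c_r=L(t-)-L(t+)\ne0$. The leading part of (2.15) therefore has bounded second moments, and its mean has a nonzero limit. So $T(y)$ cannot tend to a centered normal law, and (2.13) applies. The law of the random array $y$ has density at most $e^{5\alpha\sqrt k}$ with respect to $G^J$, which proves (2.14).

Put $n_q:=(q!)^2$, so that $\ln\ln n_q\sim\ln q$. For a suitable $C_1$, the set $\mathcal Q:=\{q\ge2:k_{n_q}\le(C_1\ln q)^\nu\}$ satisfies

$$\sum_{q\in\mathcal Q}q^{-1/2}=\infty.$$

Under the first hypothesis, $\mathcal Q$ contains all large integers. Under the second, there are infinitely many $s$ for which some $n\in[n_s,n_{s+1})$ has $k_n\le C(\ln s)^\nu$. By monotonicity, $\mathcal Q$ contains all integers in $[s/2,s]$ for all large such $s$.

For $q\in\mathcal Q$, consider the event that some index $i\le n_{q-1}$ has rank in $J$ at sample size $n_q$. By exchangeability its probability is at most $|J|\,n_{q-1}/n_q=O(q^{-2}\ln^2q)$. Hence, for almost every $X$-sequence, the arrays $(Y_{[j]})_{j\in J}$ at the sample sizes $n_q$, with $q\in\mathcal Q$ large, use disjoint sets of observations. They are then conditionally independent.

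Take $\alpha=1/(10C_1)$ in (2.14). The $q$th array has $\Psi_k\ge c_0$ with conditional probability at least $\frac12q^{-1/2}$. The second Borel–Cantelli lemma and (2.6) finish the proof. ∎

**LEMMA 7.** *Suppose that, for some $c>0$,*

$$\sum_pN_p2^p\,\mathbb P(2^{p-1}<cY^2\le2^p)=\infty.\tag{2.16}$$

*Then $\limsup_n\Delta_n(x_0)>0$ a.s.*

*Proof.* Choose a compact interval $U'$ of positive length, on a neighborhood of which $L$ is continuous and nonzero. Let $U$ be its middle third. Consider arrays

$$y=m_0\mathbf 1+\eta+z\sqrt k\,1_{\{j_0\}},\qquad\eta_{j_0}=0,\quad j_0/k\in U',\quad\tfrac12\le\sqrt c\,|z|\le2.\tag{2.17}$$

If $k\to\infty$ and $\rho(\eta)\to0$, Lemma 2 and the continuity of $L$ near $U'$ give

$$T(y)=T_0(\eta)+zL(j_0/k)(W_{j_0}-1)+o_P(1).$$

The two leading terms are independent, and $|zL(j_0/k)|$ is bounded away from $0$ and $\infty$. Every subsequential limit law thus has variance greater than $\sigma_0^2$. So (2.13) holds for the arrays (2.17).

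For each $(l,p)\in\Lambda$ with $l$ large, choose $n=n(l,p)\in(2^{l-1},2^l]$ with $k_n\in(2^{p-1},2^p]$. For $2^{l-2}<i\le2^{l-1}$ put

$$E_{ip}:=\{V_i/a_n\in U,\ 2^{p-1}<cY_i^2\le2^p\},\qquad E_{ip}':=E_{ip}\cap\{\Delta_n(x_0)\ge c_0/2\}.$$

Since $2^{l-2}a_n\ge2^{p-3}$, (2.16) gives $\sum\mathbb P(E_{ip})=\infty$. Two distinct events $E_{ip}$ are independent if their indices $i$ differ, and disjoint otherwise.

Given $E_{ip}$, the other $n-1$ observations are still i.i.d. The rank $j_0$ of observation $i$ therefore satisfies $j_0/k-V_i/a_n\to0$ in conditional probability, by Chebyshev's inequality. Given also the $X$-sequence, the other responses are i.i.d. with law $G$, and replacing one specified entry of a centered i.i.d. array by zero changes $\rho$ by $o_P(1)$.

Hence, with conditional probability tending to one as $l\to\infty$, uniformly in $i$ and $p$, the array $(Y_{[j]})_{j\in J}$ is defined and has the form (2.17) with $\rho(\eta)\le c_0$. By (2.6) and (2.13), $\mathbb P(E_{ip}')\ge\frac12\mathbb P(E_{ip})$ for large $l$.

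The lemma of Kochen and Stone [12] states that if $\sum_q\mathbb P(A_q)=\infty$, then

$$\mathbb P(A_q\text{ infinitely often})\ge\limsup_N\frac{\big(\sum_{q\le N}\mathbb P(A_q)\big)^2}{\sum_{q,s\le N}\mathbb P(A_q\cap A_s)}.$$

Apply it to the events $E_{ip}'$, bounding their intersections by those of the $E_{ip}$. Infinitely many of them occur with probability at least $\frac14$. Only finitely many belong to each $n$, so $\mathbb P(\limsup_n\Delta_n(x_0)>0)\ge\frac14$. As $\Delta_n(x_0)$ is symmetric in the first $n$ observations, this probability is one by the Hewitt–Savage law. ∎

*Proof of Theorems 1(i) and 2.* Note that $D_g\subset D_1$. For $\mu$ a.e. $x_0$ in the relevant set, Lemmas 4 and 5 give $\rho(\eta)\to0$ for $\eta_j=Y_{[j]}-m_0$. We have $T(m_0\mathbf 1+\eta)=m_0T(\mathbf 1)+T(\eta)$. Lemma 2 and Pólya's theorem therefore show that $\Psi_k((Y_{[j]})_{j\in J})\to0$, in probability in (P) and almost surely in (R) and (G). Now apply (2.6). Fubini's theorem allows the exceptional sets of points and of sample sequences to be taken in either order. ∎

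*Proof of Theorem 1(ii).* If (1.5) fails, then by (1.4) there is $\varepsilon>0$ with $\lambda(t)\ge\varepsilon t^{1/\nu}$ for all $t$. The choice $k_n=(\varepsilon^{-1}\ln\ln n)^\nu$, for large $n$, is $g$-admissible, and Lemma 6 applies.

Suppose that (1.6) fails for some $c$. For all large $p$ and all integers $l$ with

$$3p/2\le l\le g(2^p)/\ln2-1,$$

put $k_n:=2^p$ at $n=2^l+p$. These values of $n$ are distinct. They satisfy $a_n\le2^{-l/3}$ and $\ln n\le(l+1)\ln2\le g(k_n)$. For all other $n$ put $k_n:=\sqrt n$. By (1.4) the resulting sequence is $g$-admissible.

Since $g(2^p)/\ln2\ge2p$, we have $N_p\ge g(2^p)/8$ for large $p$. The series (2.16) is then at least $\frac18\mathbb E[cY^2g(cY^2);Y^2>C]=\infty$, and Lemma 7 applies. ∎

*Proof of Corollary 1.* For sufficiency we exhibit a suitable $g$ in Theorem 1(i). In case (a), let $\lambda_0(t)$ be the largest of $\ln(e+t)$ and the numbers $\ln\ln n$ with $n\ge3$ and $k_n\le t$. Then $\lambda_0$ is nondecreasing and $\lambda_0(t)=o(t^{1/\nu})$. Put

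$$\ln g(t):=\sup_{u\ge1}u^{-1/\nu}\lambda_0(ut).$$

This function is nondecreasing and at least $\lambda_0$, and $t^{-1/\nu}\ln g(t)=\sup_{s\ge t}s^{-1/\nu}\lambda_0(s)$ decreases to zero. In case (b) take $g(t)=C(1+t)^{1/\beta}$, and in case (c) take $g(t)=\exp(Ct^{1/\beta})$, with $C$ large. In all three cases (1.4)–(1.6) hold and the sequence is $g$-admissible.

Lemma 6 gives the necessity in (a), and that of $\beta>\nu$ in (c). Counting the $l$ with $k_{2^l}\in(2^{p-1},2^p]$, we find $c_1>0$ such that, for large $p$, $N_p\ge c_12^{p/\beta}$ in case (b) and $N_p\ge\exp(c_12^{p/\beta})$ in case (c). If the moment condition fails, (2.16) therefore holds for some $c$, and Lemma 7 applies. ∎

*Proof of Corollary 2.* We omit the argument $x_0$. By (2.4), $f_n=1+O(k^{-1})$ a.s. By Lemmas 1 and 2(i), applied to constant responses, $k^{1/2}(f_n^*-f_n)\to0$ in $\mathbb P^*$-probability a.s. Summation by parts and $\rho_1\to0$ give $m_n\to m_0$ in the mode of convergence at hand. As in [5], write

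$$m_{n0}^*-m_{n0}=\frac{(m_n^*-m_n)f_n-m_n(f_n^*-f_n)}{f_nf_n^*}.$$

It follows that the bootstrap law of $k^{1/2}(m_{n0}^*-m_{n0})$ tends to $\mathcal N(0,\sigma_0^2)$. By Lemma 3 and the bias assumption, so does the law of $k^{1/2}(m_{n0}-m_0)$. ∎

## 3. SOME MULTIVARIATE RESULTS

Now let $X$ have a density on $\mathbb R^d$, keep $\mathbb EY^2<\infty$, and let $K$ be symmetric and satisfy (1.3). With the Euclidean norm, put

$$r_i:=\#\{i'\le n:\|X_{i'}-x_0\|\le\|X_i-x_0\|\},\qquad V:=\mu\{x:\|x-x_0\|\le\|X-x_0\|\},$$

and

$$m_n(x_0):=k_n^{-1}\sum_{i=1}^nY_iK(r_i/k_n),\qquad\bar m_n(x_0):=a_n^{-1}\mathbb E\,YK(V/a_n).\tag{3.1}$$

For $K=1_{[-1,1]}$ and integer $k_n$, this is the mean response of the $k_n$ nearest neighbors of $x_0$. Compute $m_n^*$ from the resample by the same formulas, and define $\Delta_n$ by (1.2). For $\nu=2$, the definition of $D_g$ now requires that $m$ be continuous at $x_0$ and that each function $x\mapsto\mathbb E(Y^2g(cY^2)\mid X=x)$ be bounded near $x_0$.

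**THEOREM 3.** *Theorems 1 and 2 and Corollary 1 hold for (3.1). In the converse statements, $x_0$ may be any point of $\mathbb R^d$.*

*Proof.* Section 2 uses the design only through the uniform law of $V$, the ordering of the $V_i$, the properties (2.1) and (2.3), and, for $\nu=2$, the local conditions on $\{|V|\le h\}$. We check these in turn.

Spheres are $\mu$-null, so $V$ is uniform on $(0,1)$ and $r_i=j_n(V_i)$ a.s. For $0<h<1$, the event $\{V\le h\}$ says that $X$ lies in a closed ball about $x_0$ of $\mu$-measure $h$. If $x_0$ is in the support of $\mu$, the radius tends to zero with $h$. This gives the local conditions. It also shows that (2.1) is the Lebesgue–Besicovitch theorem [9, Section 1.7], by which the $\mu$-averages of $|\varphi-\varphi(x_0)|$ over shrinking balls about $x_0$ tend to zero for $\mu$ a.e. $x_0$. Under independence, (2.1) is needed only for constant $\varphi$.

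By [11, Lemma 6.2], there is a constant $\gamma_d$ such that, for every $x$ and $h$,

$$\mu\big\{x_0:\mu\{x':\|x'-x_0\|\le\|x-x_0\|\}\le h\big\}\le\gamma_dh.$$

This gives (2.3) with $\gamma_d$ in place of 2. The value of the constant is immaterial, since (2.3) served only to show that certain series converge.

All ranks are now positive, and in the resample a copy of the observation of rank $j$ has rank $W_1^*+\dots+W_j^*$. The proofs of Section 2 therefore apply with $J=\{1,\dots,\lfloor2k\rfloor\}$, with all kernel integrals taken over $(0,\infty)$, and with the statements about negative ranks omitted. By the symmetry of $K$, the jump point in Lemma 6 and the interval $U'$ in Lemma 7 can be chosen in $(0,\infty)$. ∎

As an illustration, let $Y$ be bounded, nondegenerate and independent of $X$, and let $k_n\sim(\ln\ln n)^{3/2}$. The ordinary nearest neighbor average is strongly consistent by Lemma 4, whose conclusion does not involve the kernel; cf. [4]. Its bootstrap is consistent in probability, but fails along almost every sample sequence. If the uniform weights are replaced by Epanechnikov weights, the bootstrap is consistent almost surely at $\mu$ a.e. point.
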